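# Dropout and the Nuclear Norm in Arbitrary Linear Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the convex envelope of the regularizer induced by dropout can depart from the squared nuclear norm, in linear networks with squared loss and an arbitrary hidden architecture. We show that (a) the envelope always lies between $\frac{\nu}{3}(\|M\|_*^2+2\|M\|_F^2)$ and $\nu\|M\|_*^2$, where $\nu$ is the cost of a rank-one map of unit norm, and both bounds are attained; (b) the upper bound is exact for fully connected, multi-branch and densely connected networks, but can be strict for pruned networks with three hidden layers; and (c) in every architecture and at every dropout rate, each local minimum shrinks and thresholds the spectrum of the target, with a sharp universal threshold.

## 1 Introduction

A training method and an architecture together determine which predictors a network prefers. For dropout [Sri14], which removes hidden units at random, this preference can be studied exactly in linear networks. Mianjy and Arora [MA19] proved that in a stack of fully connected linear layers, the convex envelope of the induced regularizer is a multiple of the squared nuclear norm. They also found the global optimum under an eigengap condition.

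Their bounds match because all paths through a fully connected stack are interchangeable. Skip connections, pruning, weight sharing and frozen layers destroy this symmetry. Here we allow any directed acyclic graph of hidden units, any constraint on the weights between them, and a separate dropout rate at each unit. We require only that the input and output weights be unconstrained.

### 1.1 Notation

Inputs lie in $\mathbb R^m$, outputs lie in $\mathbb R^n$, and $r=\min\{m,n\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms, and $t_+=\max\{t,0\}$.

### 1.2 Problem Setup

An *architecture* consists of:

- a finite directed acyclic graph of hidden units, with designated sets of *entries* and *exits*, which may overlap;
- an arbitrary set of admissible edge weightings $w$;
- a retention probability $\theta_a\in(0,1]$ for each unit $a$.

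It is *free* if all weightings are admissible. The masks $\xi_a\sim\mathrm{Bernoulli}(\theta_a)/\theta_a$ are independent, with mean one and variance $\lambda_a=(1-\theta_a)/\theta_a$.

A *path* runs from an entry to an exit and may consist of one unit. Let $w(\gamma)$ be the product of the edge weights of a path $\gamma$. Define the random exit-by-entry matrix
$$K_w(b,a)=\sum_{\gamma:\,a\to b}w(\gamma)\prod_{c\in\gamma}\xi_c .$$
We assume $\mathbb EK_w\ne0$ for some admissible $w$.

An *implementation* is an admissible $w$ together with arbitrary input and output matrices $V,U$. It computes $\bar W=UK_wV$, and its *network map* is $M=\mathbb E\bar W$.

Let $C=\mathbb E[xx^\top]\succ0$ and $S=\mathbb E[yx^\top]C^{-1/2}$. Absorbing $C^{1/2}$ into $V$, we assume $C=I$. For general $C$, read $MC^{1/2}$ for $M$ in all the formulas below. The dropout objective is
$$L_\theta=\mathbb E\|y-\bar Wx\|^2=\text{const}+\|S-M\|_F^2+R,\qquad R=\mathbb E\|\bar W-M\|_F^2 .$$
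Following [MA19], $R$ is the *explicit regularizer*. The *induced regularizer* $\Theta(M)$ is the infimum of $R$ over implementations of $M$, and is $+\infty$ if there are none. Its convex envelope $\Theta^{**}$ is the largest convex function below it.

Our contributions are as follows.

1. We give the best possible bounds on $\Theta^{**}$ over all architectures.
2. We extend the exact formula of [MA19], with its equality condition, to a class closed under series, parallel and dense composition.
3. We show that among free architectures the exact formula always holds with two hidden layers and can fail with three.
4. We prove that every local minimum performs spectral shrinkage and thresholding, with no eigengap assumption.

Section 2 states the results, Section 3 explains the arguments, and Section 4 discusses earlier work. Complete proofs are in Appendix A.

## 2 Main Results

### 2.1 The explicit regularizer

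Let $A$ range over nonempty sets of units with $\lambda_a>0$. The variables $\chi_A=\prod_{a\in A}(\xi_a-1)/\sqrt{\lambda_a}$ are centered and orthonormal. The expansion over pivot nodes in [MA19, Proposition 2.1] has the following general form.

**Proposition 2.1.** *Every implementation satisfies $\bar W=M+\sum_A\chi_AM_A$, where each $M_A=g_Ah_A^\top$ has rank at most one. In particular, $R=\sum_A\|g_A\|^2\|h_A\|^2$.*

### 2.2 The induced regularizer

**Definition 2.2 (effective regularization parameter).** A *response* is a random variable $u^\top K_wv$, with $w$ admissible and $u,v$ arbitrary vectors. Set
$$\nu=\inf\{\operatorname{Var}X:\ X\text{ a response},\ \mathbb EX=1\}.$$

Thus $\nu$ is the least relative variance with which the architecture can transmit one number.

**Theorem 2.3 (Convex Envelope).** *For every architecture and every $M\in\mathbb R^{n\times m}$,*
$$\frac{\nu}{3}\left(\|M\|_*^2+2\|M\|_F^2\right)\ \le\ \Theta^{**}(M)\ \le\ \nu\|M\|_*^2. \tag{1}$$
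*For all $m,n$ and $\nu>0$, each bound is attained by some architecture, simultaneously for all $M$.*

The two bounds agree on rank-one maps. Their ratio is at most $3r/(r+2)<3$, whatever the depth, width and rates. The architecture attaining the lower bound has frozen hidden weights and some undropped units. The bound remains optimal if all units must share a prescribed positive dropout rate (Remark A.1).

Next we give a condition for the upper bound to be exact. Let $\mathcal V$ be the linear span of the responses. Let $X^*=1+\sum_Ax_A^*\chi_A$ be the unique mean-one element of $\mathcal V$ of least variance, and put $\kappa=\operatorname{Var}X^*\le\nu$.

**Definition 2.4.** An architecture is *tight* if $\kappa=\nu$. An implementation is *equalized* if $\|M_A\|_F=|x_A^*|\,\|M\|_*$ for all $A$.

Two architectures can be combined in three ways, each starting from their disjoint union.

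- *Parallel:* keep all entries and exits.
- *Series:* add unconstrained edges from every exit of the first to every entry of the second. Keep only the entries of the first and the exits of the second.
- *Dense:* add the same edges, but keep all entries and exits.

**Theorem 2.5.**

*(a) In a tight architecture, $\Theta^{**}(M)=\nu\|M\|_*^2$. An implementation has $R=\Theta^{**}(M)$ if and only if it is equalized.*

*(b) Every free architecture whose paths have at most two units is tight.*

*(c) The parallel, series and dense compositions of two tight architectures are tight. With the convention $1/0=\infty$, their parameters satisfy, respectively,*
$$\frac1\nu=\frac1{\nu_1}+\frac1{\nu_2},\qquad 1+\nu=(1+\nu_1)(1+\nu_2),\qquad 1+\frac1\nu=\Big(1+\frac1{\nu_1}\Big)\Big(1+\frac1{\nu_2}\Big).$$

A layer of $d$ units with common variance $\lambda$ has $\nu=\lambda/d$. Layers in series therefore have $\nu=\prod_j(1+\lambda/d_j)-1$, and $X^*$ is the product of the layer averages of the masks. This special case is [MA19, Theorem 2.6], with the same notion of equalization.

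If instead every layer sees the input and all earlier layers, and the output sees all layers, then
$$\Theta^{**}(M)=\frac{\|M\|_*^2}{\prod_j(1+d_j/\lambda)-1}.$$
At fixed width, the envelope thus grows exponentially with depth in a stack and decays exponentially in a densely connected network.

The depth restriction in (b) is optimal.

**Theorem 2.6.** *Let $m,n\ge2$. There is a free architecture with three hidden layers, edges only between consecutive layers, and positive unit-dependent dropout rates, such that $\Theta(M)<\nu\|M\|_*^2$ for some $M$. For every sufficiently small common dropout rate, there is a deeper free architecture with the same property.*

For a fixed free architecture, this failure disappears to first order in the rate. For a signed measure of total mass one on the paths, let $f_a$ be the mass of the paths through $a$. Let $\rho$ be the minimum of $\sum_af_a^2$ over such measures. This is the effective resistance from input to output when the units lying on paths are unit resistors and the edges lying on paths are wires.

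**Proposition 2.7.** *In a free architecture with common variance $\lambda$, we have $\Theta^{**}(M)/\lambda\to\rho\|M\|_*^2$ as $\lambda\to0$.*

### 2.3 Local and global optimality

Call an implementation *stable* if, with $w$ fixed, $L_\theta$ has zero gradient and positive semidefinite Hessian in $(U,V)$. Every local minimum is stable. Let $s_1\ge\dots\ge s_r$ be the singular values of $S$, with $s_2=0$ if $r=1$.

**Theorem 2.8.** *In any architecture, let $M$ be the map of a stable implementation. Then $M$ and $S$ have a common singular value decomposition, in which the singular values $\sigma_1\ge\dots\ge\sigma_r$ of $M$ are paired in order with those of $S$, and*
$$\sigma_i\le\min\left\{\frac{s_i}{1+\nu},\ \Big(s_i-\frac{\nu s_1}{3(1+\nu)}\Big)_+\right\}. \tag{2}$$
*Moreover, $\sigma_i=0$ whenever $s_i<\nu\|M\|_*/5$.*

**Corollary 2.9.** *Let $u_1,v_1$ be top singular vectors of $S$. In any architecture, if $s_2\le\frac{\nu s_1}{3(1+\nu)}$, then*
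$$M^*=\frac{s_1}{1+\nu}u_1v_1^\top$$
*is the unique minimizer of $\|S-M\|_F^2+\Theta(M)$. For $r\ge2$ and every $\nu>0$, the constant $3$ cannot be decreased, here or in (2). In a tight architecture, the weaker condition $s_2\le\frac{\nu s_1}{1+\nu}$ suffices.*

The last condition is the eigengap condition of [MA19, Theorem 2.7].

## 3 Proof Ideas

**Sketch for Theorems 2.3 and 2.5.** In the singular bases of $M$, the scalar $z^\top\bar Wz$ is a response, so its variance is at least $\nu$ times its squared mean. We average this over Gaussian $z$. Because each $M_A$ has rank at most one, the average variance is at most $3R$. Using the trace of $\bar W$ avoids the factor three, but the trace is only a sum of responses. This is why $\kappa$ replaces $\nu$.

**Sketch for Theorem 2.6.** We build a cycle in which each output unit is forced to read a difference of two neighboring input units. On an odd cycle, scalar signals cannot alternate in sign. Signals in the plane can be nearly opposite at every step, so a rank-two map does better.

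**Sketch for Theorem 2.8.** Every architecture permits the perturbation $\bar W\mapsto P\bar WQ^\top$. Its first variation aligns $M$ with $S$. Its second variation shows that every retained singular value is shrunk by at least one third as much as the largest.

## 4 Discussion

The link between dropout and the squared nuclear norm was established for matrix factorization in [Cav18], for one hidden layer in [MAV18], and for fully connected stacks in [MA19], the closest work to ours. Pal et al. [Pal20] treat correlated masks in one layer, and dropout in the last layer of a sufficiently expressive network. Chakravarty et al. [Cha26] obtain the product formula for $\nu$ with layer-dependent rates in stacks with one output.

Several of our tools have earlier sources. The composition rules for the scalar $\nu$ are analogues of Elias's rules for networks of Gaussian channels [Eli67]. The quantity $1+\kappa$ is a signed version of the path energy used in percolation [Lyo92]. Gaussian projection is standard in semidefinite rounding [GW95], the planar configuration in Theorem 2.6 is modeled on chained Bell inequalities [BC90], and perturbations of two singular directions go back at least to [BH89].

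Two questions remain open. The worst ratio $\nu\|M\|_*^2/\Theta^{**}(M)$ among free architectures lies in $(1,3]$, and we do not know its value. We also do not know which graphs are tight.

## A Proofs of the Main Results

### A.1 Properties of the explicit regularizer

**Proof of Proposition 2.1.** Expanding each $\xi_a=1+(\xi_a-1)$ gives the decomposition with
$$M_A=\prod_{a\in A}\sqrt{\lambda_a}\ \sum_{\gamma\supseteq A}w(\gamma)\,U_{:,\mathrm{end}(\gamma)}V_{\mathrm{start}(\gamma),:}. \tag{3}$$
Fix a topological order and a unit $a\in A$. A path containing $A$ splits at $a$ into a prefix containing the earlier elements of $A$ and a suffix containing the later ones. Any such prefix and suffix can be joined. The sum therefore factors as a column vector times a row vector. Orthonormality gives the formula for $R$. ∎

### A.2 The induced regularizer and its convex envelope

Let $z$ have independent coordinates whose first four moments are $0,1,0,3$. For symmetric $B,B'$, expanding the product gives Isserlis' identity
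$$\mathbb E\,(z^\top Bz)(z^\top B'z)=\operatorname{tr}B\operatorname{tr}B'+2\operatorname{tr}(BB'). \tag{4}$$
In this subsection, $M=P\Sigma Q^\top$ is a singular value decomposition with $\Sigma$ of size $r\times r$. The columns of $P,Q$ are $p_i,q_i$.

**Proof of Theorem 2.3.** *Upper bound.* Multiplying a mean-one response $X$ by a rank-one matrix $N$ gives an implementation of $N$ with $R=\operatorname{Var}(X)\|N\|_F^2$. Hence $\Theta(N)\le\nu\|N\|_*^2$, and clearly $\Theta(0)=0$. Any $M\ne0$ is a convex combination of the matrices $\|M\|_*p_iq_i^\top$. Convexity gives $\Theta^{**}(M)\le\nu\|M\|_*^2$.

*Lower bound.* Responses are closed under scaling, so each satisfies $\operatorname{Var}X\ge\nu(\mathbb EX)^2$. Fix an implementation of $M$ and apply this to $z^\top P^\top\bar WQz$:
$$\nu(z^\top\Sigma z)^2\le\sum_A\langle P^\top g_A,z\rangle^2\langle Q^\top h_A,z\rangle^2 .$$
Average over standard Gaussian $z$. By (4), the left side becomes $\nu(\|M\|_*^2+2\|M\|_F^2)$. The term indexed by $A$ becomes
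$$\|P^\top g_A\|^2\|Q^\top h_A\|^2+2\langle P^\top g_A,Q^\top h_A\rangle^2\le3\|g_A\|^2\|h_A\|^2 .$$
Thus the left side of (1) is at most $R$, and so at most $\Theta(M)$. Since it is convex, it is at most $\Theta^{**}(M)$.

*Sharpness.* A single unit with variance $\nu$ attains the upper bound, by Theorem 2.5, whose proof uses only the upper bound above.

For the lower bound, let $z_1,\dots,z_N$, with $N=6^r$, list with multiplicity the vectors whose coordinates are chosen from $(\sqrt3,-\sqrt3,0,0,0,0)$. The uniform distribution on this list has identity covariance and satisfies (4).

Take three layers of widths $r,N,r$, and drop only the middle layer, with variance $\lambda$. Freeze the incoming weights of middle unit $i$ at $z_i$ and its outgoing weights at $z_i/N$. Then $K_w=\frac1N\sum_i\xi_iz_iz_i^\top$ and $M=UV$. By (4),
$$R=\frac{\lambda}{N^2}\sum_i\|Uz_i\|^2\|V^\top z_i\|^2=\frac\lambda N\left(\|U\|_F^2\|V\|_F^2+2\|M\|_F^2\right).$$
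We have $\|U\|_F\|V\|_F\ge\|M\|_*$, with equality for $U=P\Sigma^{1/2}$ and $V=\Sigma^{1/2}Q^\top$. Therefore
$$\Theta(M)=\frac\lambda N\left(\|M\|_*^2+2\|M\|_F^2\right),$$
and the infimum defining $\Theta$ is attained. The same computation for responses gives $\nu=3\lambda/N$, which can be any positive number. ∎

**Remark A.1.** Replace each undropped unit of this architecture by $k$ copies with variance $\lambda$, and divide their frozen weights by $k$. All units now have the same rate. Averaging a new response over the new masks gives an old response with the same mean and no larger variance, so $\nu_k\ge\nu$. Duplicating the outer weights gives $\limsup_k\Theta_k(M)\le\Theta(M)$. Together with (1), this shows that $\Theta_k^{**}(M)/\nu_k\to\frac13(\|M\|_*^2+2\|M\|_F^2)$.

**Proof of Theorem 2.5.** (a) The variable $X=\sum_ip_i^\top\bar Wq_i$ lies in $\mathcal V$ and has mean $\|M\|_*$. Hence, in every architecture,
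$$\kappa\|M\|_*^2\le\operatorname{Var}X=\sum_A\langle P^\top g_A,Q^\top h_A\rangle^2\le\sum_A\|M_A\|_F^2=R. \tag{5}$$
If $\kappa=\nu$, convexity and the upper bound in (1) give the envelope.

Equality in (5) forces $X=\|M\|_*X^*$ and $\|M_A\|_F=|\langle P^\top g_A,Q^\top h_A\rangle|$ for all $A$. Comparing coefficients of $\chi_A$ shows that the implementation is equalized. The converse follows from $\kappa=\sum_A(x_A^*)^2$.

(b) Take $v$ to be the all-ones vector and $u$ to have nonzero entries. A one-unit path $a$ then has coefficient $u_a$, and a two-unit path $a\to b$ has coefficient $u_bw_{ab}$. So every combination of the path monomials $\prod_{a\in\gamma}\xi_a$ with nonzero coefficients is a response. Responses are therefore dense in $\mathcal V$, and $\kappa=\nu$.

(c) Below, $X_1,X_2$ denote responses of the two components, which are independent. In parallel, the responses are the sums $X_1+X_2$. Splitting the mean as $t+(1-t)$ gives $\nu=\min_t\{\nu_1t^2+\nu_2(1-t)^2\}$, and likewise for $\kappa$. This proves the first rule and tightness.

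Let $\Pi$ be the orthogonal projection of the constant $1$ onto $\mathcal V$ in $L^2$. It is the element of $\mathcal V$ with $\mathbb E[\Pi X]=\mathbb EX$ for all responses $X$. By Cauchy–Schwarz,
$$X^*=\Pi/\mathbb E\Pi,\qquad \mathbb E\Pi=1/(1+\kappa).$$
Every mean-one $X\in\mathcal V$ satisfies $\operatorname{Var}X=\kappa+\mathbb E(X-X^*)^2$. So the architecture is tight exactly when $\Pi$ is a limit of responses.

Let $Z$ be the matrix of added weights. In series, the responses are $u^\top K_2ZK_1v$. They are sums of products $X_1X_2$, and rank-one choices of $Z$ give every such product. By independence, $\Pi=\Pi_1\Pi_2$, which is a limit of responses. Taking expectations gives the second rule.

In the dense composition, the responses are
$$u_1^\top K_1v_1+u_2^\top K_2v_2+u_2^\top K_2ZK_1v_1 .$$
They lie in the span of the variables $X_1$, $X_2$ and $X_1X_2$. The choice $Z=-v_2u_1^\top$ gives $X_1+X_2-X_1X_2$, so $\Pi_1+\Pi_2-\Pi_1\Pi_2$ is a limit of responses. It equals $\Pi$, because $(1-\Pi_1)(1-\Pi_2)$ is orthogonal to every $X_1$, $X_2$ and $X_1X_2$. Taking expectations in $1-\Pi=(1-\Pi_1)(1-\Pi_2)$ gives the third rule. ∎

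**Proof of Theorem 2.6.** Let $i\in\mathbb Z/11\mathbb Z$, let $1\le j\le101$, and let $q$ be large. The entries are $\mathsf h,\mathsf a_i,\mathsf f_j$, and the exits are $\mathsf b_i,\mathsf c_i,\mathsf c'_i,\mathsf g_j$. The middle layer is wired as follows.

| Middle unit | Reads from | Writes to |
|---|---|---|
| $\mathsf y_i$ | $\mathsf h,\ \mathsf a_i$ | $\mathsf c_i,\ \mathsf c'_i,\ \mathsf b_{i-1},\ \mathsf b_i$ |
| $\mathsf z_j$ | $\mathsf h,\ \mathsf f_j$ | $\mathsf g_j$ and every $\mathsf c'_i$ |

Assign masses
$$\mu(\mathsf h)=\tfrac1{25},\quad \mu(\mathsf a_i)=\mu(\mathsf b_i)=1,\quad \mu(\mathsf c_i)=100q,\quad \mu(\mathsf c'_i)=q,\quad \mu(\mathsf f_j)=\mu(\mathsf g_j)=q^4 .$$
For an entry $s$ and an exit $t$ joined by a path, put $\mu_{st}=\mu(s)\mu(t)$ and $T(s,t)=\sum_{\gamma:s\to t}w(\gamma)$. Define
$$J(w)=\sum_{s,t}\mu_{st}\left(2T(s,t)-T(s,t)^2\right),\qquad J_1=\sup_wJ(w).$$
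Call a joined pair a *core pair* if it involves no $\mathsf a_i$ or $\mathsf b_i$, and let $J_0$ be the total mass of the core pairs. Call $(\mathsf a_i,\mathsf b_i)$ and $(\mathsf a_{i+1},\mathsf b_i)$ the *cycle pairs*; there are 22.

*Step 1: $J_1\le J_0+21.44+O(q^{-1/2})$.* All implied constants in this step are absolute.

Suppose $J(w)\ge J_0$. Since $2T-T^2=1-(T-1)^2$ and the non-core pairs have total mass $O(q)$,
$$\sum_{\rm core}\mu_{st}(T(s,t)-1)^2=O(q).$$
Hence $T=O(1)$ on all core pairs, and $T=1+O(q^{-3/2})$ on pairs involving some $\mathsf f_j$ or $\mathsf g_j$. The contribution of $\mathsf z_j$ to $T(\mathsf h,\mathsf c'_i)$ is therefore
$$\frac{T(\mathsf h,\mathsf g_j)\,T(\mathsf f_j,\mathsf c'_i)}{T(\mathsf f_j,\mathsf g_j)}=1+O(q^{-3/2}).$$

Let $\alpha_i,\varepsilon_i$ be the weights into $\mathsf y_i$ from $\mathsf h,\mathsf a_i$. Let $\omega_i\in\mathbb R^2$ hold its weights to $\mathsf c_i,\mathsf c'_i$. With $\omega=(1,-100)$, we obtain
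$$\big(T(\mathsf h,\mathsf c_i)-1,\ T(\mathsf h,\mathsf c'_i)-1\big)=\alpha_i\omega_i-\omega+O(q^{-3/2}).$$

Give $\mathbb R^2$ the inner product $[x,x']=100x_1x_1'+x_2x_2'$, with norm $|\cdot|$. For $\mathbf 1=(1,1)$ we have $[\omega,\mathbf1]=0$ and $|\omega|=10|\mathbf1|$. Put $\delta_i=|\alpha_i\omega_i-\omega|$ and $\eta_i=|\varepsilon_i\omega_i|$. If $\omega_i$ makes angle $\varphi$ with $\omega$, then $\delta_i\ge|\omega||\sin\varphi|$, so
$$[\varepsilon_i\omega_i,\mathbf1]\le\eta_i|\mathbf1||\sin\varphi|\le\delta_i\eta_i/10 .$$
The final bound also holds if $\omega_i=0$. Up to $O(q^{-1/2})$, the four pairs in $\{\mathsf h,\mathsf a_i\}\times\{\mathsf c_i,\mathsf c_i'\}$ thus contribute to $J-J_0$ at most
$$q\left(-\frac{\delta_i^2}{25}+\frac{\delta_i\eta_i}{5}-\eta_i^2\right)\le-\frac q2\left(\frac{\delta_i^2}{25}+\eta_i^2\right).$$
The other core pairs contribute at most zero. Writing $\ell_i=T(\mathsf h,\mathsf b_i)$, we get
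$$0\le J-J_0\le-\frac q2\sum_i\Big(\frac{\delta_i^2}{25}+\eta_i^2\Big)+\frac1{25}\sum_i(2\ell_i-\ell_i^2)+\sum_{\rm cycle}(2T-T^2)+O(q^{-1/2}). \tag{6}$$
It follows that $\delta_i,\eta_i=O(q^{-1/2})$ and $\ell_i=O(1)$. In particular, $\alpha_i\ne0$. Rescale each $\mathsf y_i$ so that $\alpha_i=1$, which changes none of $T,\delta_i,\eta_i$. Then $|\omega_i|\ge|\omega|/2$, so $\varepsilon_i=O(q^{-1/2})$.

Let $\beta_i,\beta_i'$ be the weights into $\mathsf b_i$ from $\mathsf y_i,\mathsf y_{i+1}$. Then $\ell_i=\beta_i+\beta_i'$, and the two cycle pairs at $\mathsf b_i$ have values $\beta_i\varepsilon_i$ and $\beta_i'\varepsilon_{i+1}$.

Since 11 is odd, some $i$ has $\varepsilon_i\varepsilon_{i+1}\ge0$. If both values at this $\mathsf b_i$ are positive, then $\beta_i,\beta_i'$ have the same sign. In that case $|\beta_i|\le|\ell_i|$ and $\beta_i\varepsilon_i=O(q^{-1/2})$. Otherwise one value is nonpositive. Either way, one cycle term in (6) is at most $O(q^{-1/2})$. Hence $J-J_0\le\frac{11}{25}+21+O(q^{-1/2})$.

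*Step 2: a planar configuration.* Let $c=\cos(\pi/22)$. Since $22c^2\ge22-\pi^2/22>21.5$, we can fix $q$ so that $J_2:=J_0+22c^2>J_1$.

Assign to each entry and exit a unit vector $\phi\in\mathbb R^2$. Its angle is $12\pi i/11$ for $\mathsf a_i$, is $12\pi i/11+\pi/22$ for $\mathsf b_i$, and is zero for all other units. Then
$$\langle\phi(\mathsf a_i),\phi(\mathsf b_i)\rangle=c,\qquad\langle\phi(\mathsf a_{i+1}),\phi(\mathsf b_i)\rangle=-c .$$
Give all edges at each $\mathsf z_j$ weight one, and set $\alpha_i=1$, $\omega_i=\omega$, $\varepsilon_i=\varepsilon$ and $\beta_i=-\beta_i'=c/\varepsilon$. Then $T(s,t)=\langle\phi(s),\phi(t)\rangle$ on core and cycle pairs, and $T\to0$ on all other pairs as $\varepsilon\to0$. Consequently, both
$$N_1=\sum\mu_{st}T(s,t)\langle\phi(s),\phi(t)\rangle\quad\text{and}\quad N_2=\sum\mu_{st}T(s,t)^2$$
tend to $J_2$. Fix $\varepsilon>0$ with $N_1^2/N_2>J_1$.

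*Step 3: the rates.* Give each entry or exit $a$ the variance $\Lambda/\mu(a)$. Leave the middle units undropped for now.

By absorbing scalars into the edge weights, any response can be written as $X=\sum\mu_{st}T'(s,t)\xi_s\xi_t$, where $T'$ comes from some weighting. Suppose $\mathbb EX=1$, and let $N'=\sum\mu_{st}T'(s,t)^2$. The terms $A=\{s,t\}$ of Proposition 2.1 give $\operatorname{Var}X\ge\Lambda^2N'$. Evaluating $J$ at $T'/N'$ gives $1/N'\le J_1$. Hence $\nu\ge\Lambda^2/J_1$.

Now use the weights of Step 2. Let $V$ have rows $\mu(s)\phi(s)^\top$ and $U$ have columns $\mu(t)\phi(t)$, padded with zeros. The leading $2\times2$ block of $M$ has trace $N_1$, and $R=\Lambda^2N_2+O(\Lambda)$. For large $\Lambda$,
$$R<\Lambda^2N_1^2/J_1\le\nu\|M\|_*^2 .$$

By (3), $\nu$ is nondecreasing in each variance, and $R$ is continuous in the variances for a fixed implementation. So the strict inequality survives sufficiently small increases of all variances. In particular, the middle rates can be made positive.

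Finally, give all units a small common variance $\lambda$, and replace each entry or exit $a$ by a chain of $k_a$ units. Such a chain acts as one unit of variance $(1+\lambda)^{k_a}-1$. Choose the least $k_a$ for which this is at least $\Lambda/\mu(a)$. The excess tends to zero with $\lambda$, so the inequality again survives. ∎

**Proof of Proposition 2.7.** Discard units lying on no path. A mean-one element of $\mathcal V$ is a combination of path monomials whose coefficients form a signed measure of mass one. Its coefficient on $\chi_{\{a\}}$ is $\sqrt\lambda f_a$. Hence $\kappa\ge\lambda\rho$.

Conversely, perturb a minimizing measure slightly toward the uniform one, so that every $f_a\ne0$. Choose the following weights:

- the input weight of $a$ is the mass of paths starting at $a$;
- the weight of $a\to b$ is the mass of paths using that edge, divided by $f_a$;
- the output weight of $a$ is the mass of paths ending at $a$, divided by $f_a$.

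By induction along the graph, the prefixes ending at $a$ have total weight $f_a$, and the suffixes starting at $a$ have total weight one. This response has mean one and, by (3), variance $\lambda\sum_af_a^2+O(\lambda^2)$. Thus $\limsup_{\lambda\to0}\nu/\lambda\le\rho$. The claim follows from (1) and (5). ∎

### A.3 Optima of the dropout objective

**Proof of Theorem 2.8.** Replace $(U,V)$ by $(PU,VQ^\top)$, where now $P$ and $Q$ are arbitrary square matrices. Up to a constant, the objective becomes
$$F(P,Q)=\|S-PMQ^\top\|_F^2+\sum_A\|Pg_A\|^2\|Qh_A\|^2 .$$
By stability, $F$ has zero gradient and positive semidefinite Hessian at $(I,I)$.

*First variation.* The gradient conditions are
$$(S-M)M^\top=\sum_A\|h_A\|^2g_Ag_A^\top,\qquad (S-M)^\top M=\sum_A\|g_A\|^2h_Ah_A^\top. \tag{7}$$
So $SM^\top$ and $S^\top M$ are symmetric. Choose orthonormal bases with $M=\operatorname{diag}(D,0)$ and $D$ positive diagonal. Symmetry forces the off-diagonal blocks of $S$ to vanish. Its leading block $S_1$ satisfies $S_1D=DS_1^\top$ and $S_1^\top D=DS_1$.

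Hence $S_1D^2=D^2S_1$, so $S_1$ commutes with $D$ and is symmetric. Diagonalize $S_1$ and $D$ together, and take a singular value decomposition of the remaining block of $S$. Both matrices are now diagonal, with entries $s_i$ and $\sigma_i$, not yet ordered. By (7), $\tau_i:=s_i-\sigma_i\ge0$ and
$$\sum_A\|h_A\|^2g_{A,i}^2=\sum_A\|g_A\|^2h_{A,i}^2=\sigma_i\tau_i,\qquad R=\sum_i\sigma_i\tau_i. \tag{8}$$
Put $c_{ij}=\sum_Ag_{A,i}h_{A,i}g_{A,j}h_{A,j}$. Two applications of Cauchy–Schwarz give
$$\sum_j|c_{ij}|\le\sum_A|g_{A,i}|\,|h_{A,i}|\,\|g_A\|\,\|h_A\|\le\sigma_i\tau_i. \tag{9}$$
The entry $\bar W_{ii}$ is a response with mean $\sigma_i$ and variance $c_{ii}$. So $\nu\sigma_i^2\le\sigma_i\tau_i$, which gives $\sigma_i\le s_i/(1+\nu)$.

*Second variation.* Fix $i\ne j$, and let $E=\alpha e_je_i^\top+\beta e_ie_j^\top$. Take $P$ and $Q$ equal to $I+tE$, each in its own dimension. Then
$$PMQ^\top=M+t(\alpha\sigma_i+\beta\sigma_j)(e_ie_j^\top+e_je_i^\top)+t^2(\alpha^2\sigma_ie_je_j^\top+\beta^2\sigma_je_ie_i^\top),$$
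$$\|Pg\|^2=\|g\|^2+2t(\alpha+\beta)g_ig_j+t^2(\alpha^2g_i^2+\beta^2g_j^2),$$
and similarly for $\|Qh\|^2$. By (8), half the coefficient of $t^2$ in $F$ is
$$(\alpha\sigma_i+\beta\sigma_j)^2+(\tau_j-\tau_i)(\beta^2\sigma_j-\alpha^2\sigma_i)+2(\alpha+\beta)^2c_{ij}\ \ge\ 0. \tag{10}$$

Taking $(\alpha,\beta)=(1,-1)$ gives $(\sigma_j-\sigma_i)(s_j-s_i)\ge0$. We may therefore put both sequences in nonincreasing order simultaneously.

If $\sigma_j>\sigma_i>0$, take $(\alpha,\beta)=(\sigma_j,-\sigma_i)$. Dividing (10) by $\sigma_j-\sigma_i$ and using (9), we get
$$(\tau_j-\tau_i)\sigma_i\sigma_j\le2(\sigma_j-\sigma_i)c_{ij}\le2\sigma_j\sigma_i\tau_i ,$$
so $\tau_j\le3\tau_i$. If $\sigma_j=\sigma_i>0$, take $(\alpha,\beta)=(1,\varepsilon-1)$. Then (10) reads $-2\varepsilon\sigma_i(\tau_j-\tau_i)+O(\varepsilon^2)\ge0$, so $\tau_j\le\tau_i$. Consequently, whenever $\sigma_i>0$,
$$\tau_i\ge\frac{\tau_1}3\ge\frac{\nu s_1}{3(1+\nu)} .$$
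This proves (2).

For the last claim, let $\sigma_i>0$ and take $(\alpha,\beta)=(1,0)$. This gives $\sigma_i(\tau_j-s_i)\le2c_{ij}$ for $j\neq i$. By (9) and $\tau_i\le s_i$, we have $\sum_j(\tau_j-s_i)_+\le2s_i$. Then (1) and (8) yield
$$\frac\nu3\left(\|M\|_*^2+2\sigma_1^2\right)\le R\le s_i\left(\|M\|_*+2\sigma_1\right).$$
Since $1+2t^2\ge\frac35(1+2t)$ for all real $t$, setting $t=\sigma_1/\|M\|_*$ gives $s_i\ge\nu\|M\|_*/5$. ∎

**Proof of Corollary 2.9.** The case $S=0$ is immediate, so assume $s_1>0$. Let $\Psi$ be the left side of (1). We have shown that $\Psi\le\Theta$, with equality at rank at most one. The function $G(M)=\|S-M\|_F^2+\Psi(M)$ is strictly convex, so it suffices to show that $M^*$ minimizes $G$.

Put $\sigma=s_1/(1+\nu)$. The subgradients of the nuclear norm at $M^*$ are $u_1v_1^\top+Z$, where $Z^\top u_1=0$, $Zv_1=0$ and $Z$ has operator norm at most one. The subgradients of $\Psi$ are therefore $2\nu\sigma(u_1v_1^\top+Z/3)$. They include $2(S-M^*)$ exactly when $s_2\le\nu\sigma/3$, which proves the first claim.

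In a tight architecture, use $\nu\|M\|_*^2$ in place of $\Psi$. The same computation gives the condition $s_2\le\nu\sigma$.

For sharpness, take the architecture with $\Theta=\Psi$, and suppose $s_2>\nu\sigma/3$. Among matrices of rank at most one, $G$ is minimized exactly by those of the form $M^*$. These fail the subgradient test. Hence the global minimum of $L_\theta$, which is attained, has $\sigma_2>0$. No constant smaller than $3$ is therefore valid in the corollary or in (2). ∎
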